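# MUST RECURSIVE PRETRAINING PAY THE BAYES RISK AT EVERY GENERATION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When each in-context learner is pretrained on its predecessor's predictions, must the unavoidable errors of predicting from a finite context pile up? We show that they need not. Suppose that a geometric number of demonstrations is dropped from each seed context. Then, for every bounded task law, $R$ generations of Bayes-optimal learners with at most $m$ demonstrations lose at most a constant times the Bayes risk of *one* generation trained on noisy sequences of length about $m/\ln R$, plus $O(1/R)$. For arbitrary learners, the only additional cost comes from their excess risks. The same bound controls the clean risk of an optimal successor trained with noise augmentation, and it is tight for every learning-curve exponent in $(0,1)$. Randomizing the length is essential: at each fixed length, some nearly constant task law collapses in polynomially many generations under perfect training. For linear tasks with Gaussian inputs, population-optimal delta-rule attention obeys an analogous bound with neither randomization nor augmentation.

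## 1 INTRODUCTION

A model pretrained on many regression tasks can solve a new one from a few demonstrations, an ability known as in-context learning (ICL) (Brown et al., 2020; Garg et al., 2022). Anonymous (2027) introduced a protocol for testing whether this ability withstands *model collapse* (Shumailov et al., 2024). Generation $r$ is trained from scratch on a task law $P_{r-1}$. It then reads a seed context from a sampled task, and its predictions become a task of the next law $P_r$. No real data re-enter.

For linear–quadratic tasks and one softmax head, that paper finds two ways to survive indefinitely: super-cubic training time, and a correction calibrated to the task family. Both guarantees use infinite contexts. Its finite-context versions are perturbation bounds over a fixed number of generations.

Finite contexts create an obstacle that training cannot remove. Even the Bayes-optimal predictor makes errors, and its errors at different generations are orthogonal. The mean squared distance from a task to its $R$-th descendant is therefore exactly a sum of $R$ Bayes risks. If these were comparable, a law with learning curve $m^{-\alpha}$ would be lost after about $m^\alpha$ generations. We ask:

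*How much of a task law is lost in $R$ generations when each seed holds at most $m$ demonstrations?*

We show that the Bayes risks can be charged to a single budget determined by $P_0$, because what one generation has forgotten cannot be forgotten again. The loss $R\,m^{-\alpha}$ suggested above becomes $(\ln R/m)^\alpha$. Our contributions are the following.

- **The Bayes risk is paid once.** For every bounded task law and any architecture, randomly trimmed seeds give a bound in which only excess risk, label rounding and the chance of an empty seed accumulate. If the root excess risks have a small sum, logarithmically growing contexts preserve the law approximately for all time. An optimal noise-augmented successor then relearns the original tasks (Theorems 1 and 2).
- **The logarithm and the randomization are needed.** The rate $(\ln R/m)^\alpha$ cannot be improved for Bayes-optimal learners by any choice of seed lengths. With fixed length $m$, there is an easily learned law that such learners destroy within $8m^4$ generations (Theorems 3 and 4).
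- **An attention layer with the same behavior.** For linear tasks with Gaussian inputs, in any dimension, we bound the clean risk of population-optimal delta-rule attention in the unmodified fixed-length protocol (Theorem 5).

## 2 RELATED WORK

**In-context learning.** Xie et al. (2021) model ICL as Bayesian inference, and Jeon et al. (2024) bound its error by information-theoretic quantities. Our passage from information to clean risk uses the chain-rule method of Yang & Barron (1999). These works do not consider recursion. Delta-rule attention is due to Schlag et al. (2021), and Tumma et al. (2026) study preconditioned versions.

**Model collapse.** The closest work is Anonymous (2027), whose protocol we use. In regression with purely synthetic labels, error grows linearly with the number of generations (Dohmatob et al., 2024a). The distribution-shift term of Fu et al. (2025), who also treat ICL, grows linearly when the fraction of real data vanishes. Xu et al. (2025) and Ott (2026) study how quickly training sets must grow to prevent collapse. Training-set size enters our analysis only through excess risk. Our subject is the error that remains with unlimited training data.

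**Iterated learning and pinning.** Bayesian agents who share a fixed prior and sample from their posteriors drift to that prior (Griffiths & Kalish, 2007). Chazelle & Wang (2016) prevent this drift along a chain, using logarithmically growing lessons for finite hypothesis classes and superlinearly growing lessons for Gaussian models. Our learners instead refit their prior, transmit means, and face an arbitrary task law. The intuition that transmitted material adapts to its bottleneck goes back to Kirby (2001).

Revealing a random number of coordinates so that information increments telescope is the idea of the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012). We use a geometric length to make the increments telescope across generations as well.

## 3 PRELIMINARIES

**ICL tasks and models.** Inputs have law $\nu$ on a standard Borel space $\mathcal X$. A task law is the law of a jointly measurable random function on $\mathcal X$, indexed by a standard Borel parameter. A model is a measurable map $F(\mathcal C,x)$ from a context and a query to a prediction. Except in Section 4.4, tasks and predictions lie in $[-1,1]$.

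For a random function $X$, write $\|X\|^2=\mathbb E\int X^2\,d\nu$. The task energy is $\mathcal E(P)=\|f\|^2$ for $f\sim P$. Risks are mean squared errors, without normalization.

**Recursive pretraining.** Draw $f_0\sim P_0$. At generation $r\ge1$, independently draw a seed length $M_r$ and inputs $z_{r,1},z_{r,2},\ldots\sim\nu$, and set

$$\mathcal C_r=\big((z_{r,i},f_{r-1}(z_{r,i}))\big)_{i\le M_r},\qquad f_r=F_r(\mathcal C_r,\cdot),\qquad P_r=\mathrm{Law}(f_r). \tag{1}$$

The model $F_r$ is trained on $P_{r-1}$ by any method. We condition on the trained models, as in Anonymous (2027). The *distortion* $\delta_r=\|f_r-f_0\|$ bounds the 2-Wasserstein distance between $P_r$ and $P_0$ over $L^2(\nu)$.

**Bayes risk and excess risk.** The training risk $\|f_r-f_{r-1}\|^2$ equals $b_r+\varepsilon_r$, where

$$b_r=\|f_{r-1}-\mathbb E[f_{r-1}\mid\mathcal C_r]\|^2,\qquad \varepsilon_r=\|f_r-\mathbb E[f_{r-1}\mid\mathcal C_r]\|^2. \tag{2}$$

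The excess risk $\varepsilon_r$ contains all approximation, estimation and optimization error. We call the learners *exact* if every $\varepsilon_r$ is zero.

**The single-generation benchmark.** Let $\mathcal N^j=((x_i,f_0(x_i)+\zeta_i))_{i\le j}$, with independent $x_i\sim\nu$ and $\zeta_i\sim N(0,1)$. Define

$$B(j)=\|f_0-\mathbb E[f_0\mid\mathcal N^j]\|^2,\qquad \beta(n)=\frac1n\sum_{j=0}^{n-1}B(j). \tag{3}$$

Thus $\beta(n)$ is the smallest prefix-averaged risk attainable on noisy length-$n$ sequences from the original law. It decreases to zero for every bounded task law (Lemma A.1).

**Evaluation.** A loss minimizer for $P_r$ is unconstrained on contexts outside the support of its training data, so its risk on $P_0$ may be undefined. We remove this ambiguity by noise augmentation. Let $G_r$ be the population minimizer on $P_r$ when standard Gaussian noise is added to the context labels. It is a posterior mean, given on every context by Bayes' formula. The same noise is added to a prompt at test time. The *clean risk* of such a predictor $G$ is

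$$\mathcal R_0^{(n)}(G)=\frac1n\sum_{j=0}^{n-1}\|G(\mathcal N^j,\cdot)-f_0\|^2. \tag{4}$$

Its minimum over all predictors is $\beta(n)$.

## 4 MAIN RESULTS

### 4.1 Preserving Tasks with Trimmed Seeds

We modify only the seed length. The modification uses no structure of the tasks.

**Algorithm 1** Trimmed-seed generation

**Require:** model $F_r$; task law $P_{r-1}$; integers $m_r,s\ge1$.

1. Draw $D$ with $\Pr(D\ge k)=(1-1/s)^k$ for $k\ge0$, and set $M_r=\max\{m_r-D,0\}$.
2. Draw $f\sim P_{r-1}$ and a context $\mathcal C$ of $M_r$ demonstrations of $f$.
3. **return** $F_r(\mathcal C,\cdot)$.

**Theorem 1** (Total distortion). *Let $P_0$ be any law of $[-1,1]$-valued tasks, and let $F_1,F_2,\ldots$ be any $[-1,1]$-valued models. Generate by Algorithm 1 with a common $s$. Allow the seed labels at generation $r$ to be rounded with error at most $\sigma_r\ge0$. Then, for every $R\ge1$,*

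$$\delta_R\le 2\sqrt{\beta(s)}+2\sum_{r=1}^R\sqrt{\varepsilon_r}+\Big(\sum_{r=1}^R\big(e^{-m_r/s}+\sigma_r^2\big)\Big)^{1/2}. \tag{5}$$

The Bayes risks $b_r$ do not appear, and the first term is independent of $R$. No smoothness, symmetry or dimension bound is assumed, for either the original law or the generated ones.

**Remark 4.1.** The sum of root excess risks cannot be replaced by a smaller order. For the constant tasks $\pm1$, models that shrink the magnitude by $\sqrt{\varepsilon_r}$ have excess risk at most $\varepsilon_r$ and distortion at least $\min\{1,\sum_r\sqrt{\varepsilon_r}\}$. The same series underlies the cubic threshold of Anonymous (2027). There the Bayes risk is zero and training for time $T_r$ leaves a loss of order $T_r^{-2/3}$, which gives $\sum_rT_r^{-1/3}$.

### 4.2 Relearning the Original Tasks

**Theorem 2** (Clean risk of a successor). *For any recursion (1) with $[-1,1]$-valued tasks and models, and all $r\ge0$ and $n\ge1$,*

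$$\mathcal R_0^{(n)}(G_r)\le2\beta(n)+2\delta_r^2. \tag{6}$$

Substituting (5) into (6) gives finite-horizon and infinite-horizon guarantees.

**Corollary 4.1** (Survival with finite contexts). *Assume the setting of Theorem 1.*

1. *Suppose the learners are exact, labels are unrounded, $m_r=m$, and $2\le R\le e^{m/2}$. With $s=\lfloor m/(2\ln R)\rfloor$,*

$$\delta_R^2\le8\beta(s)+\frac2R,\qquad \mathcal R_0^{(m)}(G_R)\le18\beta(s)+\frac4R. \tag{7}$$

2. *Given $\eta\in(0,1)$, choose $s$ with $\beta(s)\le\eta^2$ and set $m_r=\lceil2s\ln(2r/\eta)\rceil$. If $\sigma_r\le\eta/(2r)$ and $\sum_{r\ge1}\sqrt{\varepsilon_r}\le\eta$, then*

$$\sup_r\delta_r\le5\eta,\qquad \sup_r\mathcal R_0^{(s)}(G_r)\le52\eta^2.$$

For sufficiently accurate learners, every bounded task law therefore survives indefinitely on seeds of $O(\ln r)$ demonstrations with $O(\ln r)$ bits per label.

### 4.3 Context Length Needed to Preserve Tasks

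We next ask whether the logarithm in (7) or the random trimming could be removed. For the logarithm, we use a task version of the memorization model of Hutter (2021), which Dohmatob et al. (2024b) applied to model collapse.

**Theorem 3** (Matching lower bound). *Fix $\alpha\in(0,1)$. There are constants $c,C>0$ and a law of $\pm1$-valued tasks with $\beta(n)\le Cn^{-\alpha}$ such that the following hold for exact learners, unrounded labels, and any distributions of the independent seed lengths.*

1. *If $\mathbb EM_r\le m$ for all $r$ and $64m^2\le R\le e^{m/2}$, then*

$$\min\big\{\delta_R^2,\ \mathcal R_0^{(m)}(G_R)\big\}\ge c\Big(\frac{\ln R}{m}\Big)^\alpha. \tag{8}$$

2. *If $\mathbb EM_r=o(\ln r)$, then $\mathcal E(P_r)\to0$ and $\mathcal R_0^{(n)}(G_r)\to1$ for every $n$.*

In the range of part 1, the bounds (7) and (8) agree up to constants. The next theorem shows that no comparable universal guarantee holds for fixed lengths.

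**Theorem 4** (Collapse at a fixed seed length). *For every integer $m\ge1$ and $0<\eta\le1/10$, there is a law of $[-1,1]$-valued tasks on a finite input space with the following properties.*

1. *Every task is uniformly within $2\eta$ of a constant, $\mathcal E(P_0)\ge1/16$, and $\beta(n)\le4\eta^2+(3+2\ln n)/n$ for all $n$.*
2. *With exact learners, unrounded labels and $M_r=m$,*

$$\mathcal E(P_R)\le5\eta^2\qquad\text{at}\qquad R=8\lceil m/\eta\rceil^2.$$

Take $\eta=1/m$ with $m$ large. Fixed seeds leave energy $O(m^{-2})$ after $8m^4$ generations. On the same law and horizon, (7) shows that trimmed seeds give $\delta_R^2=O((\ln m)^2/m)$. Here discarding demonstrations prevents collapse.

### 4.4 Preserving Tasks with Delta-Rule Attention

Theorem 1 compares each learner with the Bayes predictor. We now obtain the same behavior from a small attention model that need not be close to Bayes optimal.

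Let $\nu=N(0,I_d)$ and $f_0(x)=w^\top x$. The law of $w$ is arbitrary, subject to $0<\mathbb E|w|^2<\infty$. Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $\mathbb E[ww^\top]$. After $j$ demonstrations the model predicts $x^\top c_j$, where

$$c_0=0,\qquad c_{j+1}=c_j+\Gamma_jx_{j+1}\big(y_{j+1}-x_{j+1}^\top c_j\big). \tag{9}$$

This is delta-rule attention with a trainable preconditioner $\Gamma_j\in\mathbb R^{d\times d}$ at each position.

**Theorem 5** (Clean risk of delta-rule attention). *At generation $r$, train (9) by minimizing the population squared loss on $P_{r-1}$, summed over context lengths $1,\ldots,m_r$. Generate by (1) with $M_r=m_r$. Then the minimizer is unique, and for all $R\ge1$ and $1\le k\le d$:*

1. *The distortion satisfies*

$$\delta_R^2\le2\sum_{i>k}\mu_i+\mathcal E(P_0)\sum_{r=1}^Re^{-m_r/(12k)}. \tag{10}$$

2. *The generating model $F_R$ itself has risk at most $7\delta_R^2$ on $P_0$ episodes with $m_R$ noiseless demonstrations.*

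If $w$ is a centered Gaussian vector, then $\sum_{i>k}\mu_i$ is at most the Bayes risk with $k$ noiseless demonstrations (Appendix E.1). With $m_r=m$, generation $R$ thus has clean risk at most 14 times the original Bayes risk at length $\lfloor m/(24\ln R)\rfloor$, plus $7\mathcal E(P_0)/R$, whenever that length is positive.

## 5 DISCUSSION AND CONCLUSION

The two parts of a learner's risk behave differently under recursion. Excess risk can be paid anew at each generation. With trimmed seeds, the Bayes risk is essentially paid once, at a context length shortened by a logarithmic factor. Logarithmically growing contexts are therefore enough for every bounded task law, and are needed for some.

The results have limits. Theorem 1 takes the excess risks as inputs, and we do not prove that gradient training of a transformer makes their square roots summable. Theorems 2 and 5 concern population minimizers. The law in Theorem 4 is artificial and depends on $m$. Finally, the transmitted labels are point predictions, as in the original protocol. Sampled tokens would require a separate analysis.

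## A PROOF OF THEOREM 1

We split each task into a coarse part and a remainder. Each Bayes risk is charged to the information lost about the coarse part and the energy lost from the remainder. Both charges telescope.

### A.1 Proof of the theorem

Draw a noisy context $\mathcal N=\mathcal N^s$ of $f_0$, using inputs and noise independent of all seeds. No model observes it. Put $\mathcal C_0=f_0$, so that $\mathcal N\to\mathcal C_0\to\mathcal C_1\to\cdots$ is a Markov chain. Define

$$W=\mathbb E[f_0\mid\mathcal N],\qquad u_r=f_r-\mathbb E[W\mid\mathcal C_r],\qquad I_r=I(\mathcal N;\mathcal C_r).$$

Since $u_0=\mathbb E[f_0-W\mid\mathcal C_0]$, Jensen's inequality and Lemma A.1 give

$$\|u_0\|^2\le B(s)\le\beta(s),\qquad I_0\le s\beta(s)/2. \tag{A.1}$$

**1. One additional demonstration.** Fix $r$ and abbreviate $f=f_{r-1}$ and $u=u_{r-1}$. For any $j\ge0$, let $\mathcal C^j$ consist of $z_{r,1},\ldots,z_{r,j}$ and their rounded labels. Write $X^j=\mathbb E[X\mid\mathcal C^j]$ for a random function $X$. The chain $\mathcal N\to\mathcal C_{r-1}\to\mathcal C^j$ is Markov, so $f^j=W^j+u^j$. At $z=z_{r,j+1}$ we obtain

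$$f(z)-f^j(z)=\big[f(z)-f^{j+1}(z)\big]+\big[W^{j+1}(z)-W^j(z)\big]+\mathbb E\big[u(z)-u^j(z)\mid\mathcal C^{j+1}\big].$$

The first term is orthogonal to the other two, which are $\mathcal C^{j+1}$-measurable. Its second moment is at most $\sigma_r^2$, because $\mathcal C^{j+1}$ contains a label within $\sigma_r$ of $f(z)$.

For the second term, let $i_j=I(\mathcal N;\mathcal C^{j+1})-I(\mathcal N;\mathcal C^j)$. This is the expected relative entropy of the law of $\mathcal N$ given $\mathcal C^{j+1}$ with respect to its law given $\mathcal C^j$. As $W$ is a function of $\mathcal N$ and $|W|\le1$, Pinsker's inequality bounds the second moment of this term by $2i_j$.

The input $z$ is independent of $(f,u,\mathcal C^j)$. Hence the left side has second moment $\|f-f^j\|^2$, and the third term has second moment at most $\|u-u^j\|^2$. Therefore

$$\|f-f^j\|^2\le\sigma_r^2+\big(\sqrt{2i_j}+\|u-u^j\|\big)^2. \tag{A.2}$$

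**2. Averaging over the seed length.** Let $q_j=\Pr(M_r=j)$. Algorithm 1 gives $\Pr(M_r\le j)=(1-1/s)^{m_r-j}$ for $0\le j\le m_r$. Thus

$$q_0\le e^{-m_r/s},\qquad q_j=\frac1s\Pr(M_r\le j)\quad(1\le j\le m_r).$$

The length is independent of the other variables, so $I_r=\sum_jq_jI(\mathcal N;\mathcal C^j)$. Using $i_j\ge0$ and then data processing,

$$\sum_{j\ge1}q_ji_j\le\frac1s\,\mathbb E\sum_{j=M_r}^{m_r}i_j=\frac{I(\mathcal N;\mathcal C^{m_r+1})-I_r}{s}\le\frac{I_{r-1}-I_r}{s}. \tag{A.3}$$

Independence of the length also gives $b_r=\sum_jq_j\|f-f^j\|^2$ and

$$v_r:=\|u_{r-1}-\mathbb E[u_{r-1}\mid\mathcal C_r]\|^2=\sum_jq_j\|u-u^j\|^2.$$

Bound the $j=0$ term of $b_r$ by $q_0$ and the other terms by (A.2). Minkowski's inequality over the pairs $(r,j)$, followed by (A.3), yields

$$\Big(\sum_{r\le R}b_r\Big)^{1/2}\le\sqrt{\frac{2I_0}{s}}+\Big(\sum_{r\le R}v_r\Big)^{1/2}+\Big(\sum_{r\le R}\big(e^{-m_r/s}+\sigma_r^2\big)\Big)^{1/2}. \tag{A.4}$$

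**3. Energy of the remainder.** Let $\tilde u_r=\mathbb E[u_{r-1}\mid\mathcal C_r]$. The Markov property gives $\tilde u_r=\mathbb E[f_{r-1}\mid\mathcal C_r]-\mathbb E[W\mid\mathcal C_r]$. Consequently,

$$\|u_r-\tilde u_r\|=\sqrt{\varepsilon_r},\qquad v_r+\|\tilde u_r\|^2=\|u_{r-1}\|^2.$$

Set $E_r=(\sum_{t\le r}v_t+\|u_r\|^2)^{1/2}$. These identities and the triangle inequality give $E_r\le E_{r-1}+\sqrt{\varepsilon_r}$, so

$$\Big(\sum_{r\le R}v_r\Big)^{1/2}\le\|u_0\|+\sum_{r\le R}\sqrt{\varepsilon_r}. \tag{A.5}$$

**4. Distortion.** Let $d_r=f_{r-1}-\mathbb E[f_{r-1}\mid\mathcal C_r]$. By the Markov property, $d_r$ has conditional mean zero given $(\mathcal C_t)_{t\ge r}$. Each $d_t$ with $t>r$ is a function of these contexts. The $d_r$ are therefore orthogonal. Since $f_0-f_R=\sum_rd_r+\sum_r(\mathbb E[f_{r-1}\mid\mathcal C_r]-f_r)$,

$$\delta_R\le\Big(\sum_{r\le R}b_r\Big)^{1/2}+\sum_{r\le R}\sqrt{\varepsilon_r},$$

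with equality for exact learners. Substituting (A.4), (A.5) and (A.1) proves (5). □

### A.2 Properties of the benchmark

**Lemma A.1.** *For every bounded task law, $B$ and $\beta$ decrease to zero, $B(n)\le\beta(n)$, and $I(f_0;\mathcal N^n)\le n\beta(n)/2$.*

*Proof.* Further conditioning cannot increase $B$, which gives monotonicity and $B(n)\le\beta(n)$. By the law of large numbers, the infinite noisy sequence determines the coefficients of $f_0$ in a countable orthonormal basis of $L^2(\nu)$. Martingale convergence then gives $B(j)\to0$, and hence $\beta(n)\to0$.

A Gaussian maximizes entropy at a given variance. The conditional information supplied by demonstration $j+1$ is therefore at most

$$\tfrac12\mathbb E\ln\big(1+\mathrm{Var}(f_0(x_{j+1})\mid\mathcal N^j,x_{j+1})\big)\le B(j)/2.$$

Summing over $j<n$ proves the last claim. □

## B PROOF OF THEOREM 2

### B.1 Proof of the theorem

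Given inputs $x_1,\ldots,x_n$, let $Q_f$ be the Gaussian law of the noisy labels of a task $f$. Let $\bar Q_r$ be its mixture over $f\sim P_r$. Joint convexity of relative entropy, applied to the coupling $(f_0,f_r)$, gives

$$\mathbb E\,\mathrm{KL}(\bar Q_0\|\bar Q_r)\le\mathbb E\,\mathrm{KL}(Q_{f_0}\|Q_{f_r})=n\delta_r^2/2.$$

Together with Lemma A.1, this yields

$$\mathbb E\,\mathrm{KL}(Q_{f_0}\|\bar Q_r)=I(f_0;\mathcal N^n)+\mathbb E\,\mathrm{KL}(\bar Q_0\|\bar Q_r)\le\frac n2\big(\beta(n)+\delta_r^2\big). \tag{B.1}$$

By the chain rule, the left side equals $\sum_{j<n}\mathbb E\,\mathrm{KL}(N(f_0(x_{j+1}),1)\|\pi_j)$, where $\pi_j$ is the predictive law of label $j+1$ under $\bar Q_r$.

The law $\pi_j$ is that of $X+\zeta$, where $X\in[-1,1]$ has mean $G_r(\mathcal N^j,x_{j+1})$ and $\zeta$ is an independent standard Gaussian. By Hoeffding's lemma, its centered log moment generating function at $\lambda$ is at most $\lambda^2$. Put $\Delta_j=f_0(x_{j+1})-G_r(\mathcal N^j,x_{j+1})$. The Donsker–Varadhan inequality gives

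$$\mathrm{KL}\big(N(f_0(x_{j+1}),1)\|\pi_j\big)\ge\sup_\lambda(\lambda\Delta_j-\lambda^2)=\Delta_j^2/4.$$

Summing and using (B.1) proves (6). □

### B.2 A change of measure

The following bound is used in Appendix C.

**Lemma B.1.** *For a function $h$ of a noisy context of length $j$, we have $\mathbb E_{P_0}|h|\le e^{2j}(\mathbb E_{P_r}h^2)^{1/2}$.*

*Proof.* Fix the $j$ inputs. For two $[-1,1]$-valued tasks,

$$\int(dQ_f/dQ_g)^2\,dQ_g=\exp\sum_{i\le j}(f(x_i)-g(x_i))^2\le e^{4j}.$$

This functional is jointly convex, so the mixtures satisfy the same bound. Apply Cauchy–Schwarz. □

## C PROOF OF THEOREM 3

Let $\mathcal X=\{1,2,\ldots\}$ and $\nu(i)=p_i\propto i^{-1/(1-\alpha)}$. Let the values $f_0(i)$ be independent uniform signs. Integral comparison shows that, for $0<x\le1$,

$$\sum_{i:\,p_i\le x}p_i\asymp x^\alpha,\qquad \sum_i\min\{p_i,x\}\asymp x^\alpha, \tag{C.1}$$

with constants depending only on $\alpha$.

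**1. The benchmark.** If input $i$ appears $N_i$ times in $\mathcal N^j$, the best linear estimate of $f_0(i)$ has risk $1/(1+N_i)$. For $N_i\sim\mathrm{Bin}(j,p_i)$, we have $\mathbb E[1/(1+N_i)]\le1/((j+1)p_i)$. Hence $B(j)\le\sum_i\min\{p_i,1/(j+1)\}$, and (C.1) gives $\beta(n)\le Cn^{-\alpha}$.

**2. The recursion.** We claim that $f_r=f_0\mathbf 1_{S_r}$, where $S_r$ is the set of inputs that occur in each of the first $r$ seeds. Suppose this holds at generation $r-1$. An exact learner reproduces the observed labels. At an unobserved input $i$ it predicts zero, because reversing the sign $f_0(i)$ leaves the context unchanged. This proves the claim. Jensen's inequality now gives

$$\pi_{r,i}:=\Pr(i\in S_r)=\prod_{t\le r}\big(1-\mathbb E(1-p_i)^{M_t}\big)\le\exp\Big(-\sum_{t\le r}(1-p_i)^{\mathbb EM_t}\Big). \tag{C.2}$$

Under $P_r$, the prediction of $G_r$ at $i$ has second moment at most $\mathbb Ef_r(i)^2=\pi_{r,i}$. Lemma B.1 therefore gives

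$$\mathbb E_{P_0}|G_r(\mathcal N^j,i)|\le e^{2j}\sqrt{\pi_{r,i}}. \tag{C.3}$$

**3. The two conclusions.** For part 1, take any $i$ with $p_i\le(\ln R)/(4m)\le1/8$. Then $(1-p_i)^m\ge e^{-2mp_i}\ge R^{-1/2}$, so $\pi_{R,i}\le e^{-\sqrt R}$. For $j<m\le\sqrt R/8$, the right side of (C.3) is at most $e^{-\sqrt R/4}\le e^{-2}$. This input thus contributes at least $(1-e^{-2})^2p_i$ to both $\delta_R^2$ and $\mathcal R_0^{(m)}(G_R)$. Summing with (C.1) proves (8).

For part 2, the assumption gives $(1-p_i)^{\mathbb EM_t}=t^{-o(1)}$ for each $i$. The series in (C.2) diverges, so $\pi_{r,i}\to0$. Dominated convergence and (C.3) give both limits. □

## D PROOF OF THEOREM 4

The task is essentially a constant, equal to the endpoint of a random walk. Small independent masks let each generation forget the last remaining step of the walk. A tiny perturbation carries the unused masks forward, so that forgetting can continue. This perturbation uses additive secret sharing, with a separate secret for each authorized set, as in Ito et al. (1987).

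**The masked walk.** Put $\ell=\lceil m/\eta\rceil$, $L=2\ell^2$ and $R=4L$. Let $\nu$ be uniform on $N\ge m(R+1)$ points. Let $\xi_1,\ldots,\xi_L$ be independent uniform signs, and let $X_t$ be their walk from zero, stopped on reaching $\pm\ell$. Independently, draw masks $k_z$ that are i.i.d. and uniform on $\{-2m,\ldots,2m\}$. Set

$$g(z)=\frac{X_L+k_z}{2\ell}.$$

**Histories and clocks.** A *history* is a sequence of at most $R+1$ disjoint $m$-element sets of inputs, called blocks. Histories form a tree under extension. For a nonempty history $K$, let $K^-$ be its parent and $Z_K$ its last block. An input is *fresh* for a history if it lies in none of its blocks.

Give the empty history the clock $\tau_\emptyset=L$. If $\tau_{K^-}=t\ge1$ and $|\xi_t+k_z|\le2m-1$ for every $z\in Z_K$, call the step a *success* and set $\tau_K=t-1$. Otherwise set $\tau_K=\tau_{K^-}$.

Let $A_K$ record the clocks of all prefixes of $K$, including $K$ itself, the signs $\xi_1,\ldots,\xi_{\tau_K}$, and the masks fresh for $K$. Let $Y_K=(X_{\tau_{K^-}}+k_z)_{z\in Z_K}$. Both $A_K$ and $Y_K$ are functions of $A_{K^-}$.

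**Lemma D.1** (Forgetting the walk). *For every nonempty history $K$, we have $\mathbb E[X_L\mid A_K,Y_K]=X_{\tau_K}$. If $K$ has length $R$, then $\Pr(\tau_K>0)\le e^{-\ell^2}$.*

**Lemma D.2** (Realization by exact learners). *There is a random function $f_0$ with $\sup_z|f_0(z)-g(z)|\le\eta$ and the following property. Under exact learners with $M_r=m$, whenever the first $R$ seeds form a history $H$ and $z$ is fresh for $H$,*

$$\Big|f_R(z)-\frac{X_{\tau_H}+k_z}{2\ell}\Big|\le\eta.$$

### D.1 Proof of the theorem

Take $f_0$ from Lemma D.2. Since $|k_z|/(2\ell)\le\eta$, it is within $2\eta$ of the constant $X_L/(2\ell)\in[-1/2,1/2]$.

A simple random walk reaches $\pm\ell$ in expected time $\ell^2$, so it has stopped by time $L$ with probability at least $1/2$. Hence $\|g\|^2\ge1/8$ and $\|f_0\|\ge8^{-1/2}-\eta\ge1/4$.

Each task has variance at most $4\eta^2$ under $\nu$. Predicting the average of $j\ge1$ noisy labels gives $B(j)\le4\eta^2+2/j$. Together with $B(0)\le1$, this proves part 1.

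The $mR$ seed inputs and the query are all distinct with probability at least $1-(mR+1)^2/N$. If they are distinct and the final clock is zero, Lemma D.2 gives $|f_R(x)|\le2\eta$ at the query $x$. By Lemma D.1,

$$\mathcal E(P_R)\le4\eta^2+e^{-\ell^2}+(mR+1)^2/N.$$

Since $e^{-\ell^2}\le e^{-1/\eta^2}\le\eta^2/2$, a sufficiently large $N$ gives part 2. □

### D.2 Proofs of the supporting lemmas

*Proof of Lemma D.1.* Consider a step taken with clock $t\ge1$. For either value of $\xi_t$, success has probability $((4m-1)/(4m+1))^m>1/2$. On success, the vector $(\xi_t+k_z)_{z\in Z_K}$ is uniform on $\{-2m+1,\ldots,2m-1\}^m$, again for either value of $\xi_t$.

By induction, conditioning on the clocks along a history leaves the joint law of all the signs and the fresh masks unchanged. The martingale property then gives $\mathbb E[X_L\mid A_{K^-}]=X_{\tau_{K^-}}$.

The difference $X_{\tau_{K^-}}-X_{\tau_K}$ vanishes unless the step is a success and $|X_{t-1}|<\ell$. This event is determined by $A_K$. On it, the difference is $\xi_t$ and $Y_K=(X_{t-1}+\xi_t+k_z)_{z\in Z_K}$. By the first paragraph, $\xi_t$ remains uniform given $(A_K,Y_K)$. This proves the identity.

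Finally, Hoeffding's inequality gives $\Pr(\tau_K>0)\le\Pr(\mathrm{Bin}(4L,1/2)<L)\le e^{-L/2}$ for a history of length $R$. □

*Proof of Lemma D.2.* We first construct a vector-valued task, and then encode it by scalars.

**1. Pads and shares.** For each nonempty history $K$, define the following objects, beginning with the longest histories.

- The *message* $S_K$ is a nonempty sign string of deterministic length. It encodes $A_K$, the shares of the children of $K$, and the pads of all deeper descendants of $K$.
- The *pad* $U_K$ consists of independent uniform sign strings $U_K(a)$ of that length, indexed by $a\in Z_K\times\{1,2\}$. An index $J_K$ is drawn independently and uniformly from the same set.
- The *share* $T_K$ agrees with $U_K$ except at index $J_K$, where it is chosen so that $\prod_aT_K(a)=S_K$ coordinatewise.

The pairs $(U_K,J_K)$ are independent of each other and of $(\xi,k)$. Put $\theta=1-1/(2m)$. Conditionally on $(\xi,k)$ and all pairs other than $(U_K,J_K)$, two facts hold.

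*(i) Mean.* We have $\mathbb E[U_K(a)\mid T_K]=\theta T_K(a)$. Indeed, $T_K$ is uniform subject to its product constraint and is independent of $(J_K,U_K(J_K))$.

*(ii) Privacy.* Let $D\subsetneq Z_K$ and $z\in Z_K\setminus D$. The restriction of either $U_K$ or $T_K$ to $D\times\{1,2\}$, together with one string $U_K(z,i)$, is uniform. The only case to check is that of a share with $J_K\in D\times\{1,2\}$. Then $T_K(J_K)$ contains the otherwise unobserved uniform factor $U_K(z,3-i)$.

A share depends only on $(\xi,k)$ and the pairs in its own subtree. We may therefore apply (ii) to many histories in order of decreasing length, and conclude that the revealed pieces are jointly uniform. Complete pads may also be included among these pieces.

**2. Posterior means.** Define

$$\Phi(z)=\big(g(z),(U_K(z,i))_{K,i}\big),$$

where pads and shares are extended by zero outside $Z_K$. For $z$ fresh for $H$, define a vector $\Phi_H(z)$ as follows. Its first coordinate is $(X_{\tau_H}+k_z)/(2\ell)$. Its $K$-coordinates are $\theta T_K(z,\cdot)$ if $K$ is a child of $H$, are $U_K(z,\cdot)$ if $K$ is a deeper descendant, and are zero otherwise.

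Let $V_\emptyset$ be the whole function $\Phi_\emptyset$. For $H\ne\emptyset$, let $V_H$ be the restriction of $\Phi_{H^-}$ to $Z_H$. We claim that

$$\mathbb E[\Phi(z)\mid V_H]=\Phi_H(z)\qquad\text{for }z\text{ fresh for }H. \tag{D.1}$$

For $H=\emptyset$ this follows from (i). Otherwise $V_H$ consists of $Y_H$, the complete share $T_H$, and pieces belonging to histories outside the subtree of $H$. Each such piece is part or all of a pad, or an incomplete share. By (ii), these pieces are independent of $(\xi,k)$ and of the pairs in the subtree of $H$. Also by (ii), $U_K(z,i)$ has conditional mean zero whenever $K$ is outside that subtree and $z\notin Z_H$.

The share $T_H$ determines $S_H$, and hence the pads of deeper descendants and the shares of children. For a child $K$, the view $V_H$ involves $(U_K,J_K)$ only through $T_K$, so (i) applies.

Finally, $T_H$ determines $A_H$ and is a function of $A_H$ and the independent pairs. The law of $(\xi,k)$ given $V_H$ is therefore its law given $(A_H,Y_H)$. Lemma D.1 supplies the first coordinate and proves (D.1).

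We record three further properties of $\mathbb E[\Phi(z)\mid V_H]$. Its first coordinate is always a function of $(\xi,k)$. For $z\in Z_H$ it equals $\Phi_{H^-}(z)$, by (D.1) for $H^-$ and the tower property. For $z$ in an earlier block, all its other coordinates vanish.

**3. The exact recursion.** Run exact learners on the vector-valued task $\phi_0=\Phi_\emptyset$. By the Markov property, the generated task is $\phi_r=\mathbb E[\Phi\mid\mathcal C_r]$. We must check that seeds with repeated inputs do not contaminate the posteriors of Step 2.

Assign a state to each sequence of seed inputs, starting from $\emptyset$. From state $H$, a seed consisting of $m$ distinct fresh points moves to the corresponding child. A seed whose set of points is $Z_H$ keeps the state at $H$. Any other seed makes the sequence permanently *dead*.

Say that a context *shows a pad* if, for some $K$, it contains all of $Z_K$ and all its $K$-coordinates there equal $\pm1$. We prove the following by induction on $1\le r\le R$:

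- In state $H$, the context $\mathcal C_r$ lists $V_H$, and $\phi_r=\mathbb E[\Phi\mid V_H]$.
- On a dead sequence, $\mathcal C_r$ shows no pad.

In state $H$, the context lists $V_H$ by Step 2 and the induction hypothesis. It shows a pad, namely that of $(H^-,Z',Z_H)$ for any block $Z'$ fresh for $H$. It also identifies $H$, which is the only history whose coordinates have magnitude $\theta$ at all $m$ points.

Now fix a dead input sequence. Consider its first dead context, reached from state $H$. This context contains fewer than $m$ fresh points and fewer than $m$ points of $Z_H$, with $Z_\emptyset$ taken to be empty. By Step 2, it reveals only functions of $(\xi,k)$ and, for each $K$, a pad or share on a proper subset of $Z_K$. By (ii), each pad has an entry that is independent of this context.

With the inputs fixed, all later contexts are functions of this one. Moreover, a conditional mean of a sign that equals $\pm1$ must equal the sign itself. Showing a pad would therefore determine all of its entries, which is impossible. This proves the second assertion.

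It follows that $\mathcal C_r$ reveals whether the sequence is dead, and reveals the state when it is not. The inputs are independent of $(\Phi,V_H)$, so in state $H$ we have $\mathbb E[\Phi\mid\mathcal C_r]=\mathbb E[\Phi\mid V_H]$. This completes the induction.

**4. Scalar labels.** Choose a vector $\lambda$ whose entries are linearly independent over $\mathbb Q$, whose first entry is $1$, and whose other entries have absolute values summing to at most $\eta$. Set $f_0=\langle\lambda,\phi_0\rangle$.

Through generation $R$, the probability space is finite and all probabilities are rational. Each $\phi_r(z)$ is therefore a rational vector, and is determined by the scalar $\langle\lambda,\phi_r(z)\rangle$. Scalar and vector contexts carry the same information, so by induction $f_r=\langle\lambda,\phi_r\rangle$. Equation (D.1) now proves the lemma. □

## E PROOF OF THEOREM 5

We compute the population minimizer, charge its error to the tail of the spectrum, and transfer the bound to $P_0$ using Lemma E.1.

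### E.1 Proof of the theorem

**1. The population minimizer.** Let $w_r$ be the coefficient of $f_r$ and put $\Lambda_r=\mathbb E[w_rw_r^\top]$. Fix $r$ and write $m=m_r$. The error $e_j=w_{r-1}-c_j$ satisfies $e_{j+1}=(I-\Gamma_jx_{j+1}x_{j+1}^\top)e_j$.

Put $H(S)=2S+\mathrm{tr}(S)I$. By the Gaussian fourth-moment formula, one step maps a nonzero error second moment $S$ to

$$\begin{aligned}\mathcal L_\Gamma(S)&=S-\Gamma S-S\Gamma^\top+\Gamma H(S)\Gamma^\top\\&=S-SH(S)^{-1}S+\big(\Gamma-SH(S)^{-1}\big)H(S)\big(\Gamma-SH(S)^{-1}\big)^\top.\end{aligned} \tag{E.1}$$

This is a one-demonstration analogue of Lemma A.1 of Anonymous (2027).

The map $\mathcal L_\Gamma$ is linear and preserves the positive semidefinite order. Starting from $\Sigma_0=\Lambda_{r-1}$, set $\Gamma_j=\Sigma_jH(\Sigma_j)^{-1}$ and $\Sigma_{j+1}=\mathcal L_{\Gamma_j}(\Sigma_j)$. By induction, this choice minimizes the error second moment in that order at every position simultaneously. Any other choice has strictly larger loss at its first deviation. The minimizer is therefore unique.

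Work in an ordered eigenbasis of $\Lambda_{r-1}$. All the matrices $\Sigma_j$ and $\Gamma_j$ are diagonal. Denote their entries by $\lambda_i$ and $a_i$, put $t=\sum_i\lambda_i$, and use primes for position $j+1$. Then

$$a_i=\frac{\lambda_i}{2\lambda_i+t}\le\frac13,\qquad\lambda_i'=(1-a_i)\lambda_i. \tag{E.2}$$

In particular, the traces $t_j$ are positive and strictly decreasing.

**2. The generated law.** Let $h=x_{j+1}x_{j+1}^\top e_j$, so that $c_{j+1}=c_j+\Gamma_jh$. We have

$$\mathbb E[e_{j+1}h^\top]=\Sigma_j-\Gamma_jH(\Sigma_j)=0,\qquad\mathbb E[e_{j+1}c_j^\top]=(I-\Gamma_j)\mathbb E[e_jc_j^\top].$$

Induction gives $\mathbb E[e_jc_j^\top]=0$. Since $w_r=c_m$,

$$\Lambda_r=\Lambda_{r-1}-\Sigma_m\ne0. \tag{E.3}$$

For fixed $t$, both $a_i\lambda_i$ and $(1-a_i)\lambda_i$ increase with $\lambda_i$. The entries of every $\Sigma_j$, and those of $\Lambda_r=\sum_{j<m}(\Sigma_j-\Sigma_{j+1})$, thus remain in decreasing order. One ordered eigenbasis serves for all generations.

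For $R\ge r$, the vector $w_R$ is obtained from $w_r$ by a random matrix independent of $(w_{r-1},w_r)$. Hence $\mathbb E[(w_{r-1}-w_r)w_R^\top]=0$. Summing over $r$ gives

$$\delta_R^2=\mathrm{tr}(\Lambda_0-\Lambda_R). \tag{E.4}$$

**3. Charging the error to the tail.** Let $u_j=\sum_{i>k}\lambda_i(j)$. The gains $a_i$ decrease with $i$. In each step, the head $t_j-u_j$ is therefore multiplied by at most $1-a_k$, and the tail $u_j$ by at least $1-a_k$.

Suppose $t_m>2u_m$. Then the head exceeds the tail at every $j\le m$, and Cauchy–Schwarz gives

$$t_j-t_{j+1}\ge\sum_{i\le k}\frac{\lambda_i(j)^2}{3t_j}\ge\frac{t_j}{12k}.$$

Whether or not this case occurs, $t_m\le2u_m+e^{-m/(12k)}t_0$. Also $t_0\le\mathcal E(P_0)$.

Sum over generations. By (E.3) and (E.4), the values $t_m$ add up to $\delta_R^2$. Since $\Lambda_R\succeq0$, the values $u_m$ add up to at most $\sum_{i>k}\mu_i$. This proves (10).

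**4. Clean risk.** The risk of the frozen model $F_R$ is linear in the task second moment. Write $\Lambda_0=\Lambda_{R-1}+(\Lambda_0-\Lambda_{R-1})$, a sum of positive semidefinite matrices. The first contributes $\mathrm{tr}(\Lambda_{R-1}-\Lambda_R)$ by (E.3). The second contributes at most $7\,\mathrm{tr}(\Lambda_0-\Lambda_{R-1})$ by Lemma E.1. The total is at most $7\delta_R^2$. □

For the comparison following the theorem, let $w\sim N(0,\Lambda_0)$. After $k$ noiseless demonstrations, the posterior covariance is $\Lambda_0^{1/2}(I-\Pi)\Lambda_0^{1/2}$ for an orthogonal projection $\Pi$ of rank at most $k$. Its trace is at least $\sum_{i>k}\mu_i$. If the stated length exceeds $d$, apply the theorem with $k=d$.

### E.2 Stability under a change of task law

**Lemma E.1.** *Let $\Gamma_j$ be the gains in (E.2). For every $S_0\succeq0$, the sequence $S_{j+1}=\mathcal L_{\Gamma_j}(S_j)$ satisfies $\mathrm{tr}\,S_j\le7\,\mathrm{tr}\,S_0$.*

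*Proof.* By homogeneity, assume $\mathrm{tr}\,S_0=1$. By (E.1), the diagonal entries of $S_j$ obey

$$s_i'=\rho_is_i+a_i^2\,\mathrm{tr}\,S_j,\qquad\rho_i=1-2a_i+2a_i^2\in(0,1].$$

The same formula applied to $\Sigma_j$ gives $\lambda_i'=\rho_i\lambda_i+a_i^2t$. Define

$$\gamma_i=1-\prod_{l<j}\big(1-a_i(l)\big),\qquad\bar\gamma=\sum_i\frac{\lambda_i\gamma_i}{t},\qquad\bar a=\sum_i\frac{\lambda_ia_i}{t}.$$

Then $0\le\gamma_i\le1$, $\gamma_i'=\gamma_i+a_i(1-\gamma_i)$, and $t'=(1-\bar a)t$.

If $\lambda_i>0$, equation (E.2) gives $1/\lambda_i'=1/\lambda_i+1/(\lambda_i+t)$. Hence $\gamma_i=\lambda_i\sum_{l<j}(\lambda_i(l)+t_l)^{-1}$, which also holds when $\lambda_i=0$. With $\tau=\sum_{l<j}1/t_l$, we obtain

$$\frac{\tau\lambda_i}{2}\le\gamma_i\le\tau\lambda_i,\qquad\frac{\lambda_i}{3t}\le a_i\le\frac{\lambda_i}{t}.$$

Thus $a_i\gamma_p\le6\gamma_ia_p$ for all indices $i,p$. Averaging over $p$ with weights $\lambda_p/t$ gives

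$$a_i\bar\gamma\le6\gamma_i\bar a. \tag{E.5}$$

We claim that $s_i(j)\le s_i(0)+6\gamma_i\lambda_i/t$ for all $i$. Summing this inequality gives $\mathrm{tr}\,S_j\le1+6\bar\gamma\le6+\bar\gamma\le7$, as required.

The claim holds at $j=0$. Assume it at position $j$, and note that $a_i^2=a_i\lambda_i'/(\lambda_i+t)\le a_i\lambda_i'/t$. Then

$$\begin{aligned}s_i'-s_i(0)&\le\frac{6\gamma_i\rho_i\lambda_i}{t}+a_i^2(6+\bar\gamma)=\frac{6\gamma_i\lambda_i'}{t}+a_i^2\big(6(1-\gamma_i)+\bar\gamma\big)\\&\le\frac{\lambda_i'}{t}\big(6\gamma_i'+a_i\bar\gamma\big)\le\frac{6\gamma_i'\lambda_i'}{t}(1+\bar a)\le\frac{6\gamma_i'\lambda_i'}{t'}.\end{aligned}$$

The second-to-last inequality uses (E.5) and $\gamma_i\le\gamma_i'$. This completes the induction. □
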